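\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HTV}{\mathrm{HTV}}
\newcommand{\Hs}{\mathrm{H}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\eps}{\varepsilon}
\title{Bounded Hessian-Schatten Total Variation\\ Forces a Multi-Index Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
High-dimensional learning theory often assumes that the target is a multi-index model, that is, a function of a few linear projections of its input. We ask whether a local and rotation-invariant regularity condition can force this structure, as a small total influence does in Friedgut's junta theorem. Known answers require convexity. We give an answer for arbitrary Lipschitz functions of a Gaussian input, in terms of the Hessian-Schatten total variation (HTV). If the HTV with exponent $p<2$ is at most $B$, then the function is $\eps$-close to a function of $\exp(\widetilde O(B/\eps))$ directions, whatever the ambient dimension $d$. For $B\le1/\eps$, the exponent is optimal up to logarithmic factors. No dimension-free bound exists for $p\ge2$, and we characterize all symmetric norms of the Hessian for which one exists. As a consequence, the sample complexity of regression under an HTV constraint undergoes a transition at $p=2$, from $d\cdot\exp(\widetilde\Theta(B/\eps))$ to $d^{\widetilde\Theta(B/\eps)}$. The main tool is a dimension-free, information-theoretic form of Sard's theorem.
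\end{abstract}
\textbf{Key words:} multi-index models, junta theorems, Hessian operator, Schatten norm, sample complexity.

\section{Introduction}
Consider the estimation of a function $f:\R^d\to\R$ from the data
\begin{equation}\label{Eq:Data}
y_i=f(x_i)+\zeta_i,\qquad i=1,\ldots,M,
\end{equation}
where the inputs $x_i$ and the noises $\zeta_i$ are independent and standard Gaussian. If $f$ is only known to be $1$-Lipschitz, then an $L_2$ accuracy $\eps$ costs $d^{\Theta(1/\eps^2)}$ samples in high dimension \cite{BK}. The usual remedy is to assume that $f$ depends on a few linear projections of its input. Such multi-index models, also called linear juntas \cite{DMN}, are the standard setting of the theory of feature learning \cite{Bach,DLB,DKKTZ}. There, the structure is postulated. One would like to derive it from a regularity property of $f$.

For the selection of coordinates, this is achieved by the theorem of Friedgut \cite{Friedgut}: a Boolean function of total influence $I$ is $\eps$-close to a function of $\exp(O(I/\eps))$ variables. Continuous versions replace $I$ by the mean $\ell_1$ norm of the gradient \cite{Austin}. This criterion is \emph{local}, in the sense that it averages a pointwise function of the derivatives, but it is tied to a basis. The problem that we address is the following.
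\begin{quote}
\emph{Is there a local and rotation-invariant criterion that forces a function to be close to a multi-index model, with a number of directions that does not depend on $d$?}
\end{quote}
Ordinary smoothness does not suffice. All derivatives of $d^{-1/2}\sum_i\cos x_i$ have Euclidean norm at most one, and yet this function is far from every function of $o(d)$ directions.

To our knowledge, all previous answers rely on convexity. De, Nadimpalli, and Servedio conjectured an analogue of Friedgut's theorem for symmetric convex sets, and Eldan and Mikulincer proved a Wasserstein version of it (see \cite{DNS}). Junta theorems for norms and for suprema of Gaussian processes were obtained in \cite{DNOS} and sharpened in \cite{Nadimpalli}. Other rotation-invariant measures of low complexity are not local. This is the case of the Barron norm \cite{Barron,Bach}, of the Gaussian width of the set of gradients \cite{Eldan}, and of penalties on the spectrum of the covariance of the gradient \cite{FB,POW}.

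In this paper, we answer the question without any convexity assumption. Our criterion is the Hessian-Schatten total variation (HTV), which Aziznejad, Campos, and Unser \cite{ACU} introduced as a convex substitute for the number of linear regions of a model. They regard the Hessian as a matrix-valued measure and take its total variation in a Schatten-$p$ norm. In a fixed dimension, all values of $p$ give equivalent seminorms. In high dimension, the choice of $p$ turns out to be decisive. We prove the following for $1$-Lipschitz functions whose Gaussian HTV is at most $B$.
\begin{enumerate}
\item For $p<2$, each such function is $\eps$-close to a function of $\exp(\widetilde O(B/\eps))$ directions.
\item No dimension-free bound exists for $p\ge2$. More generally, we determine which symmetric norms of the Hessian yield one.
\item For continuous and piecewise-linear (CPWL) functions, and hence for ReLU networks of any size, the bound holds for every $p$. When $B\le 1/\eps$, some of them need $\exp(\Omega(B/\eps))$ directions.
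\item For $B\le1/\eps$ and large $d$, the sample complexity of \eqref{Eq:Data} is $d\cdot\exp(\widetilde\Theta(B/\eps))$ if $p<2$, and $d^{\widetilde\Theta(B/\eps)}$ if $p=2$.
\end{enumerate}
The tildes hide logarithmic factors in the exponents, which we do not remove. Our results concern real-valued functions, and we make no claim on the conjecture of \cite{DNS} about sets.

Section \ref{Sec:Prelim} collects the background. Section \ref{Sec:Main} contains the structure theorem. In Section \ref{Sec:Special}, we examine its sharpness on smooth and on CPWL functions. Section \ref{Sec:Learning} draws the consequences for learning. The longer proofs are in the appendices.

\section{Preliminaries}\label{Sec:Prelim}
We write $\gamma$ for the standard Gaussian density, and $X,Z,W$ for independent vectors with this density. The Euclidean norm of a vector, matrix, or tensor is $|\cdot|$. We set $\|u\|_{L_q}=(\E|u(X)|^q)^{1/q}$ and $\langle f,g\rangle=\E[f(X)g(X)]$. The Schatten norm $\|A\|_{S_p}$ is the $\ell_p$ norm of the vector $\sigma(A)$ of singular values. The letters $C,c$ denote positive absolute constants that may change from line to line.

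\subsection{Hermite Expansions and Multi-Index Functions}
We refer to \cite{Janson} for the facts in this subsection. Each $f\in L_2(\gamma)$ has an orthogonal expansion $f=\sum_{m\ge0}f_m$, where $f_m$ is its Hermite component of degree $m$. We let $f_{\le k}=\sum_{m\le k}f_m$ and $f_{>k}=f-f_{\le k}$, componentwise for vector fields. When the derivatives are square-integrable, the gradient and the Hessian $\Hs$ satisfy
\begin{equation}\label{Eq:Parseval}
\|\nabla f\|_{L_2}^2=\sum_m m\|f_m\|_{L_2}^2,\qquad
\E\Tr(\Hs\{f\}\Hs\{g\})=\sum_m m(m-1)\langle f_m,g_m\rangle .
\end{equation}
For $r\in[0,1]$, the smoothing operator $T_rf(x)=\E f(rx+\sqrt{1-r^2}Z)$ satisfies $T_rf=\sum_mr^mf_m$ and $\nabla T_rf=rT_r\nabla f$.

Let $P_V$ be the orthogonal projector onto a subspace $V$. We call a function \emph{$D$-index} if it depends only on $P_Vx$, for some $V$ of dimension at most $D$. The operator $\E_Vf(x)=\E f(P_Vx+P_{V^\perp}Z)$ is a contraction of each $L_q$ and commutes with $f\mapsto f_m$. If $g$ depends only on $P_Vx$, then
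\begin{equation}\label{Eq:Best}
\|f-\E_Vf\|_{L_1}\le2\|f-g\|_{L_1}.
\end{equation}
The Gaussian Poincar\'e inequality along $V^\perp$ gives
\begin{equation}\label{Eq:Poincare}
\|f-\E_Vf\|_{L_2}\le\|P_{V^\perp}\nabla f\|_{L_2}.
\end{equation}

We identify $f_m$ isometrically with a symmetric tensor of order $m$. Then $\E_V$ acts as $P_V^{\otimes m}$. If $U\in\R^{d\times n}$ has orthonormal columns, then $\phi\mapsto\phi(U^T\cdot)$ acts as $U^{\otimes m}$.

\subsection{Three Classical Results}
We denote the mutual information by $I(\cdot\,;\cdot)$.
\begin{enumerate}
\item \textbf{Logarithmic Sobolev Inequality} \cite{Gross}. A smooth positive function $q$ with $\E q(X)=1$ satisfies $\E[q\log q]\le\frac12\E[q|\nabla\log q|^2]$.
\item \textbf{Hypercontractivity} \cite{Gross}. For $\theta\in(0,1]$, one has $\|T_{\sqrt\theta}\,q\|_{L_2}\le\|q\|_{L_{1+\theta}}$.
\item \textbf{I-MMSE Identity} \cite{GSV}. Let $\Xi$ be a square-integrable vector independent of $Z$, and let $Y_u=\sqrt u\,\Xi+Z$. Then $\frac{\mathrm d}{\mathrm du}I(\Xi;Y_u)=\frac12\E|\Xi-\E[\Xi|Y_u]|^2$. The right-hand side is nonincreasing in $u$, so that
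\begin{equation}\label{Eq:IMMSE}
\E|\Xi-\E[\Xi|Y_u]|^2\le\frac2u\,I(\Xi;Y_u).
\end{equation}
\end{enumerate}

\subsection{The HTV in Gaussian Space}
We use the definition of \cite{ACU}, with the input density as a weight.
\begin{definition}
Let $p\in[1,\infty]$ and $1/p+1/p'=1$. For a Lipschitz function $f$, let $\mu=\gamma\,\Hs\{f\}$, where $\Hs\{f\}$ is the distributional Hessian. We set
$$\HTV_p(f)=\sup\Big\{\mu(F):F\in\mathcal D(\R^d;\R^{d\times d}),\ \sup_x\|F(x)\|_{S_{p'}}\le1\Big\}.$$
The class $\mathcal F_p(d,B)$ consists of the $1$-Lipschitz functions on $\R^d$ with $|\E f(X)|\le1$ and $\HTV_p(f)\le B$.
\end{definition}
If $\HTV_p(f)$ is finite, then $\mu$ is a matrix-valued measure whose total variation in the norm $S_p$ is $\HTV_p(f)$. For $f$ of class $C^2$, this equals $\E\|\Hs\{f\}(X)\|_{S_p}$.

\begin{lemma}\label{Lem:Smooth}
Let $r\in(0,1)$.
\begin{enumerate}
\item If $u$ is a scalar- or vector-valued function with $|u|\le1$, then, at every point,
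$$|\nabla T_ru|\le\frac{r}{\sqrt{1-r^2}},\qquad|\nabla^2T_ru|\le\frac{\sqrt2\,r^2}{1-r^2}.$$
\item If $f$ is Lipschitz, then $\E\|\Hs\{T_rf\}(X)\|_{S_p}\le r^2\,\HTV_p(f)$. The same holds with any other matrix norm in place of $S_p$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\tilde u=u(rx+\sqrt{1-r^2}Z)$. Differentiation of the Gaussian kernel gives
$$\partial_iT_ru(x)=\frac{r}{\sqrt{1-r^2}}\E[\tilde uZ_i],\qquad\partial_i\partial_jT_ru(x)=\frac{r^2}{1-r^2}\E[\tilde u(Z_iZ_j-\delta_{ij})].$$
Item 1 follows from Bessel's inequality. For Item 2, let $n_x$ be the density of $rx+\sqrt{1-r^2}Z$. The ratio $n_x/\gamma$ is bounded, and $\Hs\{T_rf\}(x)=r^2\int(n_x/\gamma)\,\mathrm d\mu$. We take norms inside the integral and use $\E\,n_X(y)=\gamma(y)$.
\end{proof}

\section{From the HTV to Few Directions}\label{Sec:Main}
For $p<2$, a bound on $\HTV_p$ says that, after smoothing, the Hessian is nearly of low rank at most points. The difficulty is that its range may rotate from point to point through all of $\R^d$. We overcome this in two stages. We show first that the gradient carries a bounded amount of information, and then that it nearly lies in a subspace of bounded dimension. For $s>0$, let
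$$\Theta_s(A)=\Tr\big(A^T(I+sAA^T)^{-1}A\big)=\sum_i\frac{\sigma_i(A)^2}{1+s\,\sigma_i(A)^2}.$$

\begin{theorem}\label{Thm:Sard}
Let $v:\R^d\to\R^d$ be smooth, with $|v|\le1$, $|\nabla v|\le\Lambda$, and $|\nabla^2v|\le\Lambda$ everywhere, where $\Lambda>0$. Assume that $\E\,\Theta_s(\nabla v(X))\le\eta^2$ for some $s>0$ and $\eta\in(0,1)$.
\begin{enumerate}
\item \textbf{Bounded Information}: There is a random vector $Y$ such that
$$I(X;Y)\le3s\Lambda^2\qquad\text{and}\qquad\E\big|v(X)-\E[v(X)|Y]\big|^2\le4\eta^2.$$
\item \textbf{Bounded Dimension}: For every integer $k\ge1$, there is a subspace $V$ such that
$$\dim V\le\frac{e^2}{\eta^2}\Big(\frac{3s\Lambda^2+1}{\eta^2}\Big)^k\qquad\text{and}\qquad\|P_{V^\perp}v_{\le k}\|_{L_2}\le4\eta .$$
\end{enumerate}
\end{theorem}
The proof is in Appendix \ref{App:Sard}. Item 1 plays the role of the quantitative Sard theorem of Yomdin \cite{Yomdin}, whose constants depend on the dimension. Bounding a mutual information by a Fisher information is a known device; see \cite{ALPC}. The new ingredient is the choice of $Y$: we observe $v(X)$ under an extra noise that lies in the range of the Jacobian at $X$. Item 2 rests on the level-$k$ inequality of Boolean analysis \cite{ODonnell}.

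For $B>0$, $\eps\in(0,1/2]$, and $p\in[1,2)$, we set
\begin{equation}\label{Eq:Kappa}
\kappa=1+\min\Big(\frac B\eps,\frac1{\eps^2}\Big),\qquad K=\frac{\kappa}{2-p}\,\log\frac2\eps\,\log\frac{2+B}\eps .
\end{equation}
We can now state our main result.

\begin{theorem}\label{Thm:Main}
Let $p\in[1,2)$. For every $d$ and every $1$-Lipschitz $f:\R^d\to\R$ with $\HTV_p(f)\le B$, there is a subspace $V$ such that
$$\dim V\le e^{CK}\qquad\text{and}\qquad\|f-\E_Vf\|_{L_1}\le\eps .$$
Moreover, there is a polynomial $Q$ in $P_Vx$, of degree at most $C\kappa\log(2/\eps)$, with $\|Q\|_{L_2}\le\|f\|_{L_2}$ and $\|f-Q\|_{L_1}\le\eps$.
\end{theorem}
The proof is in Appendix \ref{App:Main}. It shows that $V$ can be taken to be a leading eigenspace of $\E[\nabla h\nabla h^T]$, where $h$ is a smoothed version of $f$. This is the active subspace of $h$ in the sense of \cite{CDW}. Since $B/\eps$ is unchanged when $f$ and $\eps$ are rescaled together, a larger Lipschitz constant affects the bound $\exp(\widetilde O(B/\eps))$ only through the logarithms.

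For fixed $\eps$ and $p$, the bound $e^{CK}$ is polynomial in $B$. There is a simple converse.
\begin{proposition}
If a $1$-Lipschitz function $f$ is within $\eps$ of a $D$-index function in $L_1$, then it is within $3\eps$ of a $1$-Lipschitz function $g$ with $\HTV_1(g)\le\sqrt D/\eps$.
\end{proposition}
\begin{proof}
Let $V$ be the subspace of the $D$-index function, and take $g=T_r\E_Vf$ with $r=1-\eps^2$. The error bound follows from \eqref{Eq:Best}, \eqref{Eq:Parseval}, and $(1-r^m)^2\le m(1-r)$. The Hessian of $g$ has rank at most $D$. Its Euclidean norm is at most $1/\eps$, by Lemma \ref{Lem:Smooth} applied to $\nabla\E_Vf$.
\end{proof}
Thus, up to approximation at a fixed accuracy, the HTV with $p<2$ and the number of directions control each other polynomially.

\section{Sharpness on Two Classes of Functions}\label{Sec:Special}
\subsection{Smooth Functions}
Let $\psi$ be a norm on finitely supported sequences that is invariant under permutations and changes of sign. We say that $\psi$ \emph{forces few directions} if, for all $B,\eps>0$, there is a number $D$ with the following property: in every dimension, each $1$-Lipschitz $C^2$ function with $\E\,\psi(\sigma(\Hs\{f\}(X)))\le B$ is within $\eps$ of a $D$-index function in $L_1$.

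\begin{theorem}\label{Thm:Class}
The norm $\psi$ forces few directions if and only if
$$\omega(\tau)=\inf\{\psi(\sigma):\|\sigma\|_{\ell_2}=1,\ \|\sigma\|_{\ell_\infty}\le\tau\}$$
tends to infinity as $\tau\to0$. In particular, the Schatten-$p$ norm forces few directions if and only if $p<2$.
\end{theorem}
The proof is in Appendix \ref{App:Class}.

\subsection{Continuous and Piecewise-Linear Functions}
Let $f$ be a CPWL function with gradient $a_j$ on the polyhedron $\Omega_j$. It is shown in \cite{ACU} that $\Hs\{f\}$ is carried by the common facets of the polyhedra. On each facet, its density is a rank-one matrix with singular value $|a_j-a_l|$. Hence, for every $p\in[1,\infty]$,
\begin{equation}\label{Eq:CPWL}
\HTV_p(f)=\sum_{j<l}|a_j-a_l|\int_{\Omega_j\cap\Omega_l}\gamma\,\mathrm d\mathcal H^{d-1}.
\end{equation}

\begin{theorem}\label{Thm:CPWL}
Let $p\in[1,\infty]$, and let $\kappa$ be as in \eqref{Eq:Kappa}.
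\begin{enumerate}
\item Every CPWL function in $\mathcal F_p(d,B)$ is within $\eps$ of a $D$-index function in $L_1$, where $\log D\le C\kappa\log(2/\eps)\log((2+B)/\eps)$.
\item If $\kappa\ge C$ and $d$ is large enough, then some CPWL function in $\mathcal F_p(d,B)$ is at $L_1$ distance more than $\eps$ from every $e^{c\kappa}$-index function.
\end{enumerate}
\end{theorem}
The proof is in Appendix \ref{App:CPWL}. Item 1 applies to every $1$-Lipschitz ReLU network whose total change of slope \eqref{Eq:CPWL} is bounded. The depth, the width, the weights, and the number of regions play no role.

\section{Consequences for Learning}\label{Sec:Learning}
Let $M_p(d,B,\eps)$ be the least $M$ for which some estimator based on \eqref{Eq:Data} satisfies $\E\|\hat f-f\|_{L_1}\le\eps$ for all $f\in\mathcal F_p(d,B)$.

\begin{theorem}\label{Thm:Sample}
Let $\kappa$ and $K$ be as in \eqref{Eq:Kappa}. The upper bounds below hold for all $d\ge2$. The lower bounds hold when $\kappa\ge C$ and $d$ is large enough in terms of $\kappa$.
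\begin{enumerate}
\item For $p\in[1,2)$, we have $\ e^{c\kappa}d\le M_p(d,B,\eps)\le e^{CK}d+e^{CK^2}$.
\item For $p=2$, we have $\ d^{c\kappa}\le M_2(d,B,\eps)\le d^{C\kappa\log(2/\eps)}$. The lower bound also holds for $p>2$.
\end{enumerate}
\end{theorem}
The proof is in Appendix \ref{App:Sample}. For $p<2$, the sample complexity is thus linear in $d$ at every fixed accuracy. For $p\ge2$, no fixed power of $d$ suffices at all accuracies.

The estimator behind Theorem \ref{Thm:Sample} is not computationally efficient. An efficient one exists if the learner may choose its inputs.
\begin{proposition}\label{Prop:Query}
Let $p\in[1,2)$. There is an algorithm that observes $f\in\mathcal F_p(d,B)$ under standard Gaussian noise at points of its choice and returns, with probability at least $9/10$, a function within $\eps$ of $f$ in $L_1$. It uses one $d\times d$ eigendecomposition and $\mathrm{poly}(d)\,e^{CK^2}$ queries and arithmetic operations.
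\end{proposition}
The algorithm, given in Appendix \ref{App:Query}, follows the scheme of \cite{DKKTZ} for multi-index models. Theorem \ref{Thm:Main} is what makes it succeed on $\mathcal F_p(d,B)$.

\section{Conclusion}
We have shown that a Lipschitz function of bounded Gaussian HTV is close to a multi-index model, with a bound free of the dimension, exactly when the Schatten exponent is smaller than two. The same threshold separates a sample complexity that is linear in $d$ from one whose degree in $d$ grows with the accuracy. Two questions remain open: whether the logarithmic factors in $K$ are needed, and whether the theorem extends to other input distributions.

\appendix
\section{Proof of Theorem \ref{Thm:Sard}}\label{App:Sard}
\begin{proof}
\textbf{Item 1:} Let $J=\nabla v$ be the Jacobian matrix, whose $i$th column is $\partial_iv$. We set $\lambda^2=3s\Lambda^2/\eta^2$ and
$$Y=\lambda v(X)+\sqrt s\,J(X)W+Z .$$
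Given $X=x$, the vector $Y$ is Gaussian with mean $\lambda v(x)$ and covariance $S(x)=I+sJ(x)J(x)^T$. Let $\pi(y|x)$ be its density, and let $\pi(y)$ be the marginal density of $Y$. The formula for the Fisher information of a Gaussian family reads
$$\int|\nabla_x\log\pi(y|x)|^2\,\pi(y|x)\,\mathrm dy=\lambda^2\Tr(J^TS^{-1}J)+\frac12\sum_{i=1}^d\big|S^{-1/2}(\partial_iS)S^{-1/2}\big|^2 .$$
The first term is $\lambda^2\Theta_s(J)$. For the second, we have $\partial_iS=s((\partial_iJ)J^T+J(\partial_iJ)^T)$. The operator norms of $S^{-1/2}$ and $J^TS^{-1/2}$ are at most $1$ and $s^{-1/2}$, respectively. Hence, $|S^{-1/2}(\partial_iS)S^{-1/2}|\le2\sqrt s\,|\partial_iJ|$, and the second term is at most $2s\Lambda^2$.

The law of $X$ given $Y=y$ has the density $q_y(x)=\pi(y|x)/\pi(y)$ with respect to the Gaussian measure. We apply the logarithmic Sobolev inequality to $q_y$ and average over $y$, which gives
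$$I(X;Y)\le\tfrac12\big(\lambda^2\eta^2+2s\Lambda^2\big)=\tfrac52s\Lambda^2 .$$
In addition, $I(W;Y|X)=\frac12\E\log\det S(X)\le\frac s2\E|J(X)|^2\le\frac12s\Lambda^2$. By the chain rule, $I(X,W;Y)\le3s\Lambda^2=\lambda^2\eta^2$.

We now write $Y=\lambda\Xi+Z$, where $\Xi=v(X)+\lambda^{-1}\sqrt s\,J(X)W$ is a function of $(X,W)$. Then $I(\Xi;Y)\le\lambda^2\eta^2$, and \eqref{Eq:IMMSE} yields $\E|\Xi-\E[\Xi|Y]|^2\le2\eta^2$. We also have $\E|\Xi-v(X)|^2\le s\Lambda^2/\lambda^2=\eta^2/3$. Thus $\E[\Xi|Y]$ estimates $v(X)$ with a root-mean-square error of at most $(\sqrt2+1/\sqrt3)\eta\le2\eta$. The conditional mean $\E[v(X)|Y]$ does at least as well.

\textbf{Item 2:} Let $R=(3s\Lambda^2+1)/\eta^2\ge1$. The variable $\log q_Y(X)$ has mean $I(X;Y)$. Its negative part has mean at most $1/e$, because $q\log(1/q)\le1/e$. By Markov's inequality,
\begin{equation}\label{Eq:Markov}
\mathbb P\big(q_Y(X)>e^R\big)\le\eta^2 .
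\end{equation}
Let $w(y)=\E[v(X)|Y=y]$, so that $|w|\le1$, and let $\bar q_y=q_y\mathbf 1_{\{q_y\le e^R\}}$. We define
$$u(x)=\E\big[w(Y)\mathbf 1_{\{q_Y(X)\le e^R\}}\,\big|\,X=x\big]=\int w(y)\,\bar q_y(x)\,\pi(y)\,\mathrm dy .$$
Jensen's inequality, Item 1, and \eqref{Eq:Markov} give $\|v-u\|_{L_2}\le3\eta$.

We have $0\le\bar q_y\le e^R$ and $\E\bar q_y(X)\le1$. Hypercontractivity with $\theta=1/R$ implies that
$$R^{-k}\|(\bar q_y)_{\le k}\|_{L_2}^2\le\|T_{\sqrt\theta}\,\bar q_y\|_{L_2}^2\le\big(\E\,\bar q_y(X)^{1+\theta}\big)^{2/(1+\theta)}\le e^2 .$$
Consider the operator $A:\R^d\to L_2(\gamma)$ given by $Aa=a^Tu_{\le k}$. It is the average over $y$ of the rank-one operators $a\mapsto(a^Tw(y))(\bar q_y)_{\le k}$. Its nuclear norm is therefore at most $N=eR^{k/2}$. For $D=\lfloor N^2/\eta^2\rfloor$, its singular values satisfy
$$\sum_{j>D}\sigma_j(A)^2\le N\sigma_{D+1}(A)\le\frac{N^2}{D+1}\le\eta^2 .$$
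Let $V$ be spanned by the first $\min(D,d)$ right singular vectors of $A$. Then $\|P_{V^\perp}u_{\le k}\|_{L_2}$ is the Hilbert-Schmidt norm of $AP_{V^\perp}$, which is at most $\eta$. Since $\|(v-u)_{\le k}\|_{L_2}\le3\eta$, the claim follows.
\end{proof}

\section{Proof of Theorem \ref{Thm:Main}}\label{App:Main}
We begin with a smoothing procedure whose error is controlled by $\HTV_2$.
\begin{lemma}\label{Lem:Taylor}
Let $f$ be $1$-Lipschitz, $t\in(0,1/2]$, $r=1-t$, and $\rho=r^2$. Define
$$g=\sum_m\beta_mf_m,\qquad\beta_m=\rho^m+m(1-\rho)\rho^{m-1}.$$
Then $0\le\beta_m\le\min(1,4r^m)$ and $\|f-g\|_{L_1}\le3\min(\sqrt t,\ t\,\HTV_2(f))$.
\end{lemma}
\begin{proof}
The number $\beta_m$ is the probability that a binomial variable with parameters $(m,1-\rho)$ is at most one. Moreover,
$$\beta_m/r^m=r^m+\frac{1+r}{r}\,m(1-r)r^{m-1}\le1+3 .$$
Since $(1-\beta_m)^2\le1-\rho^m\le2tm$, \eqref{Eq:Parseval} gives $\|f-g\|_{L_2}\le\sqrt{2t}$.

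For the other bound, fix a function $\varphi$ with $|\varphi|\le1$. The function $a(z)=\sum_mz^m\langle f_m,\varphi_m\rangle$ is continuous on $[0,1]$ and smooth on $(0,1)$. By \eqref{Eq:Parseval} and Lemma \ref{Lem:Smooth},
$$|a''(z)|=z^{-2}\big|\E\Tr\big(\Hs\{T_{\sqrt z}f\}\Hs\{T_{\sqrt z}\varphi\}\big)\big|\le\frac{\sqrt2\,\HTV_2(f)}{1-z}.$$
We apply Taylor's formula on $[\rho,b]$ and let $b\uparrow1$, to obtain
$$|\langle f-g,\varphi\rangle|=|a(1)-a(\rho)-(1-\rho)a'(\rho)|\le\int_\rho^1(1-z)|a''(z)|\,\mathrm dz\le\sqrt2(1-\rho)\HTV_2(f).$$
It remains to take $\varphi=\operatorname{sign}(f-g)$ and to use $1-\rho\le2t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Main}]
\textbf{Step 1: Smoothing.} We set
$$t=\frac1{144\kappa},\quad r=1-t,\quad\eta=\frac\eps{40},\quad\Lambda=\frac2t,\quad k=\Big\lceil\frac1t\log\frac1\eta\Big\rceil .$$
Since $\HTV_2(f)\le\HTV_p(f)\le B$, the function $g$ of Lemma \ref{Lem:Taylor} satisfies
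\begin{equation}\label{Eq:G}
\|f-g\|_{L_1}\le\frac\eps4,\qquad\|g_{>k}\|_{L_2}\le4r^k\|f-f_0\|_{L_2}\le\frac\eps{10}.
\end{equation}
Let $h=T_rf$ and $v=\nabla h=rT_r\nabla f$. Then $|v|\le1$ and $\|v_{>k}\|_{L_2}\le r^k\le\eta$. By Lemma \ref{Lem:Smooth}, we have $|\nabla v|\le\Lambda$, $|\nabla^2v|\le\Lambda$, and $\E\|\nabla v(X)\|_{S_p}\le B$.

\textbf{Step 2: Use of the Schatten Norm.} Let $s\ge1$ and $J=\nabla v(x)$. The inequality $(s\sigma^2)^{1-p/2}\le1+s\sigma^2$ gives $\Theta_s(J)\le s^{-(2-p)/2}\|J\|_{S_p}^p$. We also have $\Theta_s(J)\le\Lambda^2$. Therefore,
$$\Theta_s(J)=\Theta_s(J)^{1-1/p}\,\Theta_s(J)^{1/p}\le\Lambda\,s^{-(2-p)/4}\,\|J\|_{S_p}.$$
With $s=(\Lambda(1+B)/\eta^2)^{4/(2-p)}$, we get $\E\,\Theta_s(\nabla v(X))\le\eta^2$.

\textbf{Step 3: Choice of the Subspace.} Theorem \ref{Thm:Sard} provides a subspace $V$ with
\begin{equation}\label{Eq:V}
\|P_{V^\perp}\nabla h\|_{L_2}\le5\eta,\qquad\log\dim V\le2\log\frac e\eta+k\log\frac{3s\Lambda^2+1}{\eta^2}\le CK,
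\end{equation}
where we have used $\Lambda\le576/\eps^2$ and $k\le C\kappa\log(2/\eps)$. Among the subspaces of a given dimension, a leading eigenspace of $\E[\nabla h\nabla h^T]$ minimizes $\|P_{V^\perp}\nabla h\|_{L_2}$. We may thus take $V$ to be one.

\textbf{Step 4: Return to $f$.} We have $g_m=(\beta_m/r^m)h_m$ with $\beta_m/r^m\le4$, and $\E_V$ preserves each Hermite degree. By \eqref{Eq:Poincare} and \eqref{Eq:V},
\begin{equation}\label{Eq:Return}
\|g-\E_Vg\|_{L_2}\le4\|h-\E_Vh\|_{L_2}\le4\|P_{V^\perp}\nabla h\|_{L_2}\le\frac\eps2 .
\end{equation}
Hence, $\|f-\E_Vf\|_{L_1}\le2\|f-g\|_{L_1}+\eps/2\le\eps$. Finally, the polynomial $Q=(\E_Vg)_{\le k}$ satisfies $\|Q\|_{L_2}\le\|f\|_{L_2}$ and, by \eqref{Eq:G}, $\|f-Q\|_{L_1}\le\eps/4+\eps/2+\eps/10\le\eps$.
\end{proof}

\section{Proof of Theorem \ref{Thm:Class}}\label{App:Class}
\begin{proof}
We recall that $\psi$ is monotone in the absolute values of the entries and that $A\mapsto\psi(\sigma(A))$ is a matrix norm.

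\textbf{Sufficiency:} We may assume that $\eps\le1/2$. We repeat the proof of Theorem \ref{Thm:Main} with $t=\eps^2/144$, so that \eqref{Eq:G} uses only the Lipschitz bound. Only Step 2 changes. Split the singular values of $J$ as $\sigma=\sigma'+\sigma''$, where $\sigma'$ holds the entries larger than $\tau^2$. There are at most $\Lambda^2/\tau^4$ of them, and each contributes at most $1/s$ to $\Theta_s(J)$. If $|\sigma''|>\tau$, then the entries of $\sigma''/|\sigma''|$ are at most $\tau$, whence $|\sigma''|\le\psi(\sigma)/\omega(\tau)$. Since $|\sigma''|\le\Lambda$, Lemma \ref{Lem:Smooth} yields
$$\E\,\Theta_s(\nabla v(X))\le\frac{\Lambda^2}{s\tau^4}+\tau^2+\frac{\Lambda B}{\omega(\tau)} .$$
We choose first $\tau$ and then $s$, independently of $d$, to make this at most $\eta^2$.

\textbf{Necessity:} The function $\omega$ is monotone. If it does not tend to infinity, then it stays below some $B<\infty$. For each $\tau$, pick a unit vector $\sigma$ with $\|\sigma\|_{\ell_\infty}\le\tau$ and $\psi(\sigma)\le B$, and let $f(x)=\sum_i\sigma_i\cos x_i$. This function is $1$-Lipschitz, and $\psi(\sigma(\Hs\{f\}))\le B$ everywhere. By independence, its variance is an absolute constant and its centered fourth moment is at most $C$. H\"older's inequality then gives $\|f-f_0\|_{L_1}\ge c_0$ for an absolute $c_0>0$.

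The Hermite components are $f_m=b_m\sum_i\sigma_ie_i^{\otimes m}$, with $b_1=0$ and $\sum_{m\ge1}b_m^2\le1$. Since $P_V^{\otimes m}\preceq P_V\otimes I^{\otimes(m-1)}$, we have
$$\|\E_Vf-f_0\|_{L_2}^2\le\sum_{m\ge2}b_m^2\sum_i\sigma_i^2(P_V)_{ii}\le\tau^2\dim V .$$
By \eqref{Eq:Best}, the distance from $f$ to the $D$-index functions is at least $(c_0-\tau\sqrt D)/2$. As $\tau$ is arbitrary, no $D$ works for $\eps=c_0/4$.

Finally, for the $\ell_p$ norm, $\omega(\tau)\ge\tau^{-(2-p)/p}$ if $p<2$, and $\omega(\tau)\le1$ if $p\ge2$.
\end{proof}

\section{Proof of Theorem \ref{Thm:CPWL}}\label{App:CPWL}
For $y\in\R^n$, let $\phi(y)$ be $\|y\|_{\ell_\infty}$ minus its Gaussian mean, and let $\ell=\sqrt{2\log(2n)}$. For $U\in\R^{d\times n}$ with orthonormal columns, let $\phi_U=\phi(U^T\cdot)$.
\begin{lemma}\label{Lem:Max}
The function $\phi_U$ is CPWL and $1$-Lipschitz, with $\|\phi_U\|_{L_2}\le1$ and $\HTV_p(\phi_U)\le\ell$ for all $p$. If $n\ge C$ and $|P_VU|^2\le\sqrt n$, then $\phi_U$ is at $L_1$ distance at least $1/(32\ell)$ from every function of $P_Vx$.
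\end{lemma}
\begin{proof}
The $L_2$ bound follows from \eqref{Eq:Parseval}. The Hessian of the convex function $\phi_U$ is positive semidefinite, so that its nuclear norm is its trace. Integration by parts and homogeneity give
$$\HTV_p(\phi_U)\le\HTV_1(\phi_U)=\E[X^T\nabla\phi_U(X)]=\E\|U^TX\|_{\ell_\infty}\le\ell .$$

Let $F(z)=\mathbb P(|X_1|>z)$. The density of $\|U^TX\|_{\ell_\infty}$ is $-nF'(1-F)^{n-1}$. For $z\ge\ell$, it is at most $-nF'(\ell)\le1$. For $0\le z\le\ell$, we use the bounds $-F'(z)\le(z+1)F(z)$ and $nF(1-F)^{n-1}\le1$. The density is thus at most $2\ell$ everywhere, which implies that $\|\phi_U\|_{L_1}\ge1/(8\ell)$.

Let $A=U^TP_VU$, so that $0\preceq A\preceq I$ and $\Tr A=|P_VU|^2$. The tensors $\phi_m$ are invariant under signed permutations. The average of the conjugates of $A$ under this group is $(\Tr A/n)I$. Hence,
$$\|\E_V\phi_U\|_{L_2}^2=\sum_{m\ge1}\langle\phi_m,A^{\otimes m}\phi_m\rangle\le\sum_{m\ge1}\langle\phi_m,(A\otimes I^{\otimes(m-1)})\phi_m\rangle\le\frac{\Tr A}n\le\frac1{\sqrt n}.$$
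For $n\ge C$, we get $\|\phi_U-\E_V\phi_U\|_{L_1}\ge1/(16\ell)$, and we conclude by \eqref{Eq:Best}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:CPWL}]
\textbf{Item 1:} By \eqref{Eq:CPWL}, we have $\HTV_1(f)=\HTV_p(f)$. Theorem \ref{Thm:Main} thus applies with $p=1$.

\textbf{Item 2:} Let $n$ be the largest integer such that $\ell^2\le2^{-16}(\kappa-1)$. For $\kappa\ge C$, it is large enough for Lemma \ref{Lem:Max}, and $\sqrt n\ge e^{c\kappa}$. The number $\alpha=256\,\eps\ell$ satisfies $\alpha\le1$ and $\alpha\ell\le B$. Hence, $\alpha\phi_U\in\mathcal F_p(d,B)$ for $d\ge n$. Since $|P_VU|^2\le\dim V$, this function is at distance at least $8\eps$ from every $\sqrt n$-index function.
\end{proof}

\section{Proof of Theorem \ref{Thm:Sample}}\label{App:Sample}
\begin{proof}
\textbf{Step 1: Upper Bounds.} Let $\mathcal G$ be a finite set that contains a function within $\eps/4$ of each $f\in\mathcal F_p(d,B)$ in $L_1$. We use the minimum-distance estimator \cite{DL}. Let $\mathcal S=\{\operatorname{sign}(g-g'):g,g'\in\mathcal G\}$ and
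$$\Delta(g)=\max_{\varphi\in\mathcal S}\Big|\langle g,\varphi\rangle-\frac1M\sum_{i=1}^My_i\varphi(x_i)\Big| ,$$
and let $\hat f$ minimize $\Delta$ over $\mathcal G$. For every $g\in\mathcal G$, we have
$$\|\hat f-g\|_{L_1}\le\Delta(\hat f)+\Delta(g)\le2\|g-f\|_{L_1}+2\Delta(f).$$
Thus $\|\hat f-f\|_{L_1}\le3\eps/4+2\Delta(f)$. By Gaussian concentration, the variables $y_i\varphi(x_i)$ are sub-Gaussian with an absolute constant. Hence, $\E\Delta(f)\le C\sqrt{\log(2|\mathcal G|)/M}$, and $M=C\eps^{-2}\log(2|\mathcal G|)$ samples suffice.

For $p<2$, we apply Theorem \ref{Thm:Main} at accuracy $\eps/8$. Each $f$ is within $\eps/8$ of some $Q(U^T\cdot)$. Here, $U\in\R^{d\times D}$ has orthonormal columns, $D=\min(d,\lfloor e^{CK}\rfloor)$, and $Q$ is a polynomial of degree at most $k\le C\kappa\log(2/\eps)$ with $\|Q\|_{L_2}\le\sqrt2$. The bound $\|U^{\otimes m}-U'^{\otimes m}\|_{S_\infty}\le m\|U-U'\|_{S_\infty}$ implies that
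$$\|Q(U^T\cdot)-Q(U'^T\cdot)\|_{L_2}\le\sqrt2\,k\,\|U-U'\|_{S_\infty}.$$
Volumetric nets for $U$ and $Q$ give $\log|\mathcal G|\le(dD+(D+1)^k)\log(Ck/\eps)$. This proves the upper bound of Item 1.

For $p=2$, \eqref{Eq:G} still holds. Each $f$ is thus within $\eps/8$ of a polynomial on $\R^d$ of degree at most $k\le C\kappa\log(2/\eps)$ and of norm at most $\sqrt2$. We get $\log|\mathcal G|\le(d+1)^k\log(C/\eps)$, which proves the upper bound of Item 2.

\textbf{Step 2: Reduction of the Lower Bounds.} Assume that the class contains $N\ge C$ functions of $L_2$ norm at most one, with pairwise $L_1$ distances at least $8\eps$. The Kullback-Leibler divergence between the laws of the data under two of them is at most $2M$. By Fano's inequality \cite{Tsybakov}, if $2M+\log2\le\frac12\log N$, then every estimator has an error of at least $4\eps$ with probability at least $1/2$ for one of them. Hence, $M_p(d,B,\eps)\ge c\log N$.

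\textbf{Step 3: Lower Bound of Item 1.} Take $n$ and $\alpha$ as in the proof of Theorem \ref{Thm:CPWL}, and let $d\ge4n^2$. Fix $U_0\in\R^{d\times n}$ with orthonormal columns, and let $U$ consist of the first $n$ columns of a uniform rotation. The map $U\mapsto|U_0^TU|$ is $1$-Lipschitz, and its mean is at most $n/\sqrt d\le1/2$. A $1$-Lipschitz function of a uniform rotation exceeds its mean by $z$ with probability at most $e^{-cdz^2}$ \cite{Meckes}. Therefore,
$$\mathbb P\big(|U_0^TU|^2>\sqrt n\big)\le e^{-cd\sqrt n}.$$
A greedy choice yields $N\ge e^{cd\sqrt n}$ matrices $U_j$ with $|U_j^TU_l|^2\le\sqrt n$ for $j\ne l$. By Lemma \ref{Lem:Max}, with $V$ the range of $U_l$, the functions $\alpha\phi_{U_j}$ are $8\eps$ apart. Step 2 gives $M_p(d,B,\eps)\ge cd\sqrt n\ge e^{c\kappa}d$.

\textbf{Step 4: Lower Bound of Item 2.} Let $m=\lfloor2^{-21}(\kappa-1)\rfloor\ge1$ and $L=\binom dm$. For a vector $\xi$ of signs indexed by the $m$-element subsets of $\{1,\ldots,d\}$, let
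$$q_\xi(x)=L^{-1/2}\sum_{S}\xi_S\prod_{i\in S}x_i .$$
This polynomial has unit $L_2$ norm and pure Hermite degree $m$. For uniform $\xi$, Khintchine's inequality gives
$$\E_\xi\|q_\xi\|_{L_1}\ge\frac1{\sqrt2}\,\E\Big(\frac1L\sum_S\prod_{i\in S}X_i^2\Big)^{1/2}.$$
The average in parentheses is a U-statistic, which tends to one in probability as $d\to\infty$. The right-hand side thus exceeds $3/5$ for large $d$. Since $\|q_\xi\|_{L_1}\le1$, we have $\|q_\xi\|_{L_1}\ge1/2$ with probability at least $1/5$. Moreover, for fixed $\varphi$ with $|\varphi|\le1$, the inequalities of Bessel and Hoeffding give $\mathbb P(\langle\varphi,q_\xi\rangle>1/4)\le e^{-L/32}$. We can therefore choose greedily $N\ge e^{L/32}/5$ such polynomials $q^{(1)},\ldots,q^{(N)}$ with
$$\|q^{(j)}\|_{L_1}\ge\tfrac12,\qquad\langle\operatorname{sign}q^{(l)},q^{(j)}\rangle\le\tfrac14\quad\text{for }l<j .$$

Let $r=1-1/(2m)$, $\alpha=2^{10}\eps$, and $f^{(j)}=\alpha\,T_r\operatorname{sign}q^{(j)}$. By Lemma \ref{Lem:Smooth}, we have $|\nabla f^{(j)}|\le\alpha\sqrt{2m}\le1$ and $|\Hs\{f^{(j)}\}|\le3\alpha m\le B$. Also, $|f^{(j)}|\le\alpha\le1$. Thus $f^{(j)}\in\mathcal F_p(d,B)$ for all $p\ge2$. Since $r^m\ge1/2$, we have, for $l<j$,
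$$\|f^{(j)}-f^{(l)}\|_{L_2}\ge\langle f^{(j)}-f^{(l)},q^{(j)}\rangle\ge\alpha r^m\Big(\frac12-\frac14\Big)\ge\frac\alpha8 .$$
It follows that $\|f^{(j)}-f^{(l)}\|_{L_1}\ge(\alpha/8)^2/(2\alpha)=8\eps$. Step 2 gives $M_p(d,B,\eps)\ge cL\ge d^{c\kappa}$ for large $d$.
\end{proof}

\section{Proof of Proposition \ref{Prop:Query}}\label{App:Query}
\begin{proof}
We keep the notation of Appendix \ref{App:Main}, and let $G=\E[\nabla h\nabla h^T]$ and $D=\min(d,\lfloor e^{CK}\rfloor)$. Let $y$ and $y'$ be the noisy responses at $rX+\sqrt{1-r^2}Z$ and $rX+\sqrt{1-r^2}W$. By the formula for $\nabla T_r$ in the proof of Lemma \ref{Lem:Smooth}, the matrix $\frac{r^2}{1-r^2}yy'ZW^T$ has mean $G$. By H\"older's inequality, its entries have second moments at most $C/t^2$. Hence, the symmetrized average $\hat G$ of $Cd^2D/(t^2\eta^4)$ copies satisfies $|\hat G-G|\le\eta^2/(2\sqrt D)$ with probability at least $19/20$.

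Let $V$ and $\hat V$ be leading $D$-dimensional eigenspaces of $G$ and $\hat G$. On this event,
$$\Tr\big((P_V-P_{\hat V})G\big)\le\Tr\big((P_V-P_{\hat V})(G-\hat G)\big)\le\eta^2 .$$
By \eqref{Eq:V}, we get $\|P_{\hat V^\perp}\nabla h\|_{L_2}^2\le26\eta^2$. By \eqref{Eq:G} and the first two inequalities of \eqref{Eq:Return}, the polynomial $\sum_{m\le k}\beta_m(\E_{\hat V}f)_m$ is within $7\eps/8$ of $f$ in $L_1$.

This polynomial has at most $(D+1)^k$ coefficients in an orthonormal Hermite basis on $\hat V$. We estimate each one by an empirical mean over fresh samples \eqref{Eq:Data}. A basis polynomial of degree at most $k$ has $L_4$ norm at most $3^{k/2}$ \cite{Janson}, so that each summand has variance at most $C3^k$. Thus $C3^k(D+1)^k/\eps^2\le e^{CK^2}$ samples give an $L_2$ error of at most $\eps/8$, with probability at least $19/20$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ALPC} E. Aras, K.-Y. Lee, A. Pananjady, and T. Courtade, ``A family of Bayesian Cram\'er-Rao bounds, and inequalities for log-concave priors,'' \emph{ISIT}, 2019.
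\bibitem{Austin} T. Austin, ``On the failure of concentration for the $\ell^\infty$-ball,'' \emph{Israel J. Math.}, 2016.
\bibitem{ACU} S. Aziznejad, J. Campos, and M. Unser, ``Measuring complexity of learning schemes using Hessian-Schatten total variation,'' arXiv:2112.06209.
\bibitem{Bach} F. Bach, ``Breaking the curse of dimensionality with convex neural networks,'' \emph{J. Mach. Learn. Res.}, 2017.
\bibitem{Barron} A. Barron, ``Universal approximation bounds for superpositions of a sigmoidal function,'' \emph{IEEE Trans. Inf. Theory}, 1993.
\bibitem{BK} P. Bizeul and B. Klartag, ``Entropy and learning of Lipschitz functions under log-concave measures,'' arXiv:2509.10355.
\bibitem{CDW} P. Constantine, E. Dow, and Q. Wang, ``Active subspace methods in theory and practice: Applications to kriging surfaces,'' \emph{SIAM J. Sci. Comput.}, 2014.
\bibitem{DLB} A. Damian, J. D. Lee, and J. Bruna, ``The generative leap: Sharp sample complexity for efficiently learning Gaussian multi-index models,'' arXiv:2506.05500.
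\bibitem{DMN} A. De, E. Mossel, and J. Neeman, ``Is your function low-dimensional?'' arXiv:1806.10057.
\bibitem{DNOS} A. De, S. Nadimpalli, R. O'Donnell, and R. Servedio, ``Sparsifying suprema of Gaussian processes,'' arXiv:2411.14664.
\bibitem{DNS} A. De, S. Nadimpalli, and R. Servedio, ``Convex influences,'' arXiv:2109.03107.
\bibitem{DL} L. Devroye and G. Lugosi, \emph{Combinatorial Methods in Density Estimation}, Springer, 2001.
\bibitem{DKKTZ} I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, and N. Zarifis, ``Agnostically learning multi-index models with queries,'' arXiv:2312.16616.
\bibitem{Eldan} R. Eldan, ``Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations,'' \emph{Geom. Funct. Anal.}, 2018.
\bibitem{FB} B. Follain and F. Bach, ``Nonparametric linear feature learning in regression through regularisation,'' \emph{Electron. J. Stat.}, 2024.
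\bibitem{Friedgut} E. Friedgut, ``Boolean functions with low average sensitivity depend on few coordinates,'' \emph{Combinatorica}, 1998.
\bibitem{Gross} L. Gross, ``Logarithmic Sobolev inequalities,'' \emph{Amer. J. Math.}, 1975.
\bibitem{GSV} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, 2005.
\bibitem{Janson} S. Janson, \emph{Gaussian Hilbert Spaces}, Cambridge University Press, 1997.
\bibitem{Meckes} E. Meckes, \emph{The Random Matrix Theory of the Classical Compact Groups}, Cambridge University Press, 2019.
\bibitem{Nadimpalli} S. Nadimpalli, ``Optimal sparsification of Gaussian processes,'' arXiv:2606.19763.
\bibitem{ODonnell} R. O'Donnell, \emph{Analysis of Boolean Functions}, Cambridge University Press, 2014.
\bibitem{POW} S. Parkinson, G. Ongie, and R. Willett, ``ReLU neural networks with linear layers are biased towards single- and multi-index models,'' \emph{SIAM J. Math. Data Sci.}, 2025.
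\bibitem{Tsybakov} A. Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, 2009.
\bibitem{Yomdin} Y. Yomdin, ``The geometry of critical and near-critical values of differentiable mappings,'' \emph{Math. Ann.}, 1983.
\end{thebibliography}
\end{document}
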